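\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\etal}{\underline{\eta}}
\newcommand{\etau}{\overline{\eta}}

\title{On the convergence of nonmonotone PGMs to local minimizers:\\
the exact frequency of random step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakayama and Gotoh showed that the accumulation points of GIST, a proximal gradient method (PGM) with a nonmonotone line search, are d-stationary. This paper strengthens the conclusion to local optimality for almost every problem. The trial step sizes may be proposed by any first-order rule, such as that of Barzilai and Borwein. We only ask that at iteration $t$ the proposal be replaced by a random step size with a probability $\pi_t$ that is nonincreasing in $t$. Suppose that $\sum_t\pi_t^m=\infty$ for every $m$, as for $\pi_t=1/\ln(t+3)$. Then, for every definable penalty, every initial point and almost every smooth loss, the iterates almost surely either tend to infinity or converge linearly to a strong local minimizer. The condition on $\pi_t$ is exact: whenever it fails, some rule leads to a saddle point, with probability arbitrarily close to one, on an open set of problems. We also prove a version for sparse least squares regression with almost all data.

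\noindent{\bf Keywords:} Proximal gradient method; Nonmonotone line search; D-stationary points; Local minimizers; Random step sizes
\end{abstract}

\section{Introduction}
Variable selection in regression is often carried out by adding a nonsmooth nonconvex penalty, such as SCAD, MCP, Log-Sum or the trimmed $\ell_1$ function, to a smooth loss. A standard solver for such problems is the General Iterative Shrinkage and Thresholding algorithm (GIST) \cite{gong}. It is a Proximal Gradient Method (PGM) that takes long, adaptively chosen steps and controls them by a nonmonotone line search. Nakayama and Gotoh \cite[Theorem 4.3]{NG} proved that its accumulation points are d-stationary, whichever rule proposes the step sizes.

A d-stationary point can be a saddle point. The known ways to exclude saddle points restrict the step sizes and draw the initial point at random, or they put noise into the search direction. They do not cover GIST.

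The aim of this paper is to pass from d-stationarity to local optimality while keeping the freedom in the step size rule. Our contributions are the following.
\begin{itemize}
\item We let an arbitrary first-order rule propose the trial step size, and we overrule it at iteration $t$, with probability $\pi_t$, by a random one. This is an instance of the algorithm analyzed in \cite{NG}. If
\begin{equation}\label{eq:E}
\sum_{t}\pi_t^m=\infty\qquad\text{for every integer }m\geq1,
\end{equation}
then for almost every loss, a run that has an accumulation point almost surely converges to a strong local minimizer (Theorem \ref{thm:main}). The penalty may be discontinuous, the initial point is fixed, and the fraction of random steps may tend to zero.
\item We show that \eqref{eq:E} is necessary for this guarantee, for all values of the line search parameters (Theorem \ref{thm:sharp}). For example, $\pi_t=(t+1)^{-1/100}$ is too small.
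\item Least squares losses are too special to be covered by a statement about almost every loss. We treat them separately, for almost all data and for all the penalties named above (Theorem \ref{thm:ls}).
\end{itemize}
The stronger conclusion uses hypotheses that \cite{NG} does not need: a generic $C^3$ loss, a definable penalty and the random steps. Neither the genericity nor the random steps can be omitted.

\begin{table}[h]
\centering\small
\caption{Summary of guarantees for the limit points}\label{tbl}
\begin{tabular}{l||l|l|l|l}
\hline
method & step sizes & start & problems & guarantee\\ \hline
GIST \cite{NG} & any rule & any & nonsmooth nonconvex & d-stationary\\
relaxed PGM \cite{DD} & constant & random & generic, weakly convex & local minimizer\\
gradient descent \cite{MB1} & stabilized Armijo & random & smooth & no strict saddle\\
GIST, this paper & any rule, with \eqref{eq:E} & any & generic, definable penalty & local minimizer\\ \hline
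\end{tabular}
\end{table}

Section \ref{sec:form} states the problem, and Section \ref{sec:exist} reviews the algorithms and earlier results. Section \ref{sec:main} contains the main theorem, Section \ref{sec:sharp} its converse, and Section \ref{sec:ls} the application to sparse regression. Section \ref{sec:concl} closes with some remarks. The lemmas are proved in the Appendix.

\section{Formulation and motivation}\label{sec:form}
We study the problem
\begin{equation}\label{eq:prob}
\underset{x\in\R^p}{\text{minimize}}\quad F(x):=f(x)+g(x).
\end{equation}
In the following assumption, $\etal>0$ is a parameter of the algorithm.
\begin{assumption}\label{as:prob}~
\begin{enumerate}
\item[(i)] $f$ is of class $C^3$ and $L$-smooth, i.e., $\nabla f$ is $L$-Lipschitz.
\item[(ii)] $g:\R^p\to\R\cup\{\infty\}$ is proper, lower semicontinuous (lsc) and definable in an o-minimal structure on the real field, and $g+\frac\eta2\|\cdot\|^2$ is bounded below for some $\eta<\etal$.
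\item[(iii)] $F$ is bounded below.
\end{enumerate}
\end{assumption}
Semialgebraic functions are definable. They include SCAD, MCP, Capped-$\ell_1$, trimmed $\ell_1$, $\ell_0$, and the indicator functions of cardinality and rank constraints. The Log-Sum and $\ell_q$ penalties are definable as well. We use only the following facts \cite{vdDM}. Definability is preserved by partial suprema and by differentiation. A definable set has a Lebesgue null boundary, and a definable function on $\R^p$ is $C^3$ outside a closed definable null set. A definable subset of $\R$ is a finite union of points and intervals.

\begin{definition}
A point $x^*\in\operatorname{dom}g$ is \emph{d-stationary} if the directional derivative $F'(x^*;d)$ exists and is nonnegative for every $d$. It is a \emph{strong local minimizer} if, for some $c>0$, we have $F(x)\geq F(x^*)+c\|x-x^*\|^2$ for all $x$ near $x^*$.
\end{definition}

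No choice of step sizes gives local optimality for every problem. For $f(u,v)=u^2+\cos v$ and $g=0$, a PGM started at $(1,0)$ stays on the line $v=0$, which contains no local minimizer. We must therefore discard a negligible set of losses.

Let $\psi_{\bf k}(x):=x^{\bf k}e^{-\|x\|^2}$ for multi-indices ${\bf k}$. Given a loss $f_0$ and an arbitrarily small $\varepsilon>0$, take numbers $\varepsilon_{\bf k}>0$ with $\sum\varepsilon_{\bf k}\|\psi_{\bf k}\|_{C^3}\leq\varepsilon$. Here $\|\cdot\|_{C^n}$ is the supremum over $\R^p$ of the norms of the derivatives of order at most $n$. Put
\begin{equation}\label{eq:pert}
f_\xi:=f_0+\sum_{\bf k}\xi_{\bf k}\psi_{\bf k},\qquad \xi_{\bf k}\text{ independent and uniform on }[-\varepsilon_{\bf k},\varepsilon_{\bf k}].
\end{equation}
If $(f_0,g)$ satisfies Assumption \ref{as:prob} with constant $L-\varepsilon$, then every $(f_\xi,g)$ satisfies it with constant $L$. By \emph{almost every loss} we mean $f_\xi$ for every such $f_0$ and almost every $\xi$. This follows the notion of prevalence of Hunt et al.\ \cite{HSY}.

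\section{Existing algorithms}\label{sec:exist}
\subsection{PGM and GIST}
Write ${\rm Prox}_{g}(y):=\operatorname{argmin}_x\{g(x)+\frac12\|x-y\|^2\}$. GIST is stated in Algorithm \ref{alg}, with the stopping test omitted. Its step size is $1/\eta_t$. The usual choice of the trial value $\hat\eta_t$ is the Barzilai--Borwein (BB) quotient $\ip{x_t-x_{t-1}}{\nabla f(x_t)-\nabla f(x_{t-1})}/\|x_t-x_{t-1}\|^2$, clipped to $[\etal,\etau]$.

\begin{algorithm}[h]
\caption{GIST \cite{gong}}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $x_0\in\operatorname{dom}g$; $\sigma\in(0,1)$; $\rho>1$; an integer $r\geq1$; $0<\etal<\etau$
\FOR{$t=0,1,\dots$}
\STATE Choose $\hat\eta_t\in[\etal,\etau]$ and let $R_t:=\max\{F(x_s):\max\{0,t-r+1\}\leq s\leq t\}$.
\STATE For $\eta=\hat\eta_t,\rho\hat\eta_t,\rho^2\hat\eta_t,\dots$, pick $y\in{\rm Prox}_{g/\eta}(x_t-\nabla f(x_t)/\eta)$, until $F(y)\leq R_t-\frac{\sigma\eta}2\|y-x_t\|^2$.
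\STATE Set $\eta_t:=\eta$, $x_{t+1}:=y$ and $d_t:=x_{t+1}-x_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first-order theory has advanced since \cite{NG}. Kanzow and Mehlitz \cite{KM} removed the global Lipschitz condition from the analysis of limiting stationarity. Without that condition, Olikier and Waldspurger \cite{OW} obtained Bouligand and proximal stationarity for projected gradient descent. Yagishita and Ito \cite{YI} obtained regular stationarity for PGMs, and Kume and Yamada \cite{KY} proximal stationarity. Under the Kurdyka--\L ojasiewicz property the whole sequence converges; see \cite{QTPQ,Grippo27}. None of these conclusions excludes a saddle point.

We collect the first-order facts that we need. Call $(x,w)$ an \emph{$\eta$-pair} if $x\in\operatorname{dom}g$ and
\begin{equation}\label{eq:pair}
g(y)\geq g(x)+\ip w{y-x}-\frac\eta2\|y-x\|^2\qquad\text{for all }y.
\end{equation}
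Let $\tilde\eta:=\max\{\etau,\rho L/(1-\sigma)\}$, and call $x^*$ a \emph{fixed point} if $(x^*,-\nabla f(x^*))$ is an $\tilde\eta$-pair. Throughout, $C$ denotes a constant that is independent of $t$ and may change from line to line.

\begin{lemma}\label{lem:basic}
Under Assumption \ref{as:prob}, every run of Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] Every trial with $\eta\geq L/(1-\sigma)$ is accepted, so $\eta_t\in[\etal,\tilde\eta]$.
\item[(b)] $R_t$ is nonincreasing, $\|d_t\|^2\leq C(R_t-R_{t+r})$, and $d_t\to0$.
\item[(c)] $(x_{t+1},-\nabla f(x_t)-\eta_td_t)$ is an $\eta_t$-pair. If $(x^*,\eta^*)$ is an accumulation point of $(x_t,\eta_t)$, then $(x^*,-\nabla f(x^*))$ is an $\eta^*$-pair. In particular, all accumulation points of $\{x_t\}$ are fixed points.
\end{enumerate}
\end{lemma}
These facts are essentially known \cite{NG,QTPQ,WNF}; Section \ref{pf:basic} gives a short proof. A fixed point at which $g$ is directionally differentiable is d-stationary, so (c) gives the conclusion of \cite[Theorem 4.3]{NG}.

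\subsection{Methods that avoid saddle points}
Gradient descent with a small constant step size and a random start avoids strict saddles \cite{Lee}. Davis and Drusvyatskiy \cite{DD} extended this to a relaxed (damped) PGM for weakly convex problems. Their genericity statement rests on \cite{DIL}. See \cite{BHWY,Strict27} for sparse penalties, and \cite{QMMZ} for stochastic gradients. Mu\c sat and Boumal treat, for smooth problems, nonconstant step sizes \cite{MB2} and an Armijo rule modified so that the step size eventually becomes constant \cite{MB1}. They explain in \cite{MB1} why stable manifold arguments do not apply to step sizes that keep adapting to the iterates.

The idea of using random step sizes to leave a saddle from a fixed initial point appears in Chen et al.\ \cite{CLL}, for smooth randomized coordinate descent. There, the direction and the length of every step are random. In our setting only the length is random, and only occasionally, and the rule may undo its effect in between.

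\section{GIST's convergence to a local minimizer}\label{sec:main}
We choose the trial values as follows.
\begin{assumption}\label{as:step}~
\begin{enumerate}
\item[(i)] At iteration $t$ a rule proposes $\tau_t\in[\etal,\etau]$. The proposals, and the choices from the sets ${\rm Prox}_{g/\eta}(\cdot)$, are Borel functions of the values and gradients of $f$ at the points tried so far and of the random variables generated so far. These random variables are independent of $f$.
\item[(ii)] Independently of the past, $\hat\eta_t$ is drawn with probability $\pi_t$ from a fixed distribution $\nu$ on $[\etal,\etau]$. Otherwise $\hat\eta_t=\tau_t$. The sequence $\{\pi_t\}$ is deterministic and nonincreasing.
\item[(iii)] The support of $\nu$ contains three points $\omega_0<\omega_1<\omega_2$ greater than $L/(1-\sigma)$.
\end{enumerate}
\end{assumption}
The BB rule satisfies (i). The uniform distribution satisfies (iii) whenever $\etau>L/(1-\sigma)$, so $L$ need not be known precisely. Since $\pi_t$ is nonincreasing, \eqref{eq:E} says exactly that $\pi_t$ is not $O(t^{-c})$ for any $c>0$. We write $\mathcal F_t$ for the $\sigma$-field generated by iterations $0,\dots,t-1$.

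\subsection{The iteration near a fixed point}
Fix $\kappa>\tilde\eta$, and define
\[
h(\zeta):=\max_y\Big\{\ip\zeta y-g(y)-\frac\kappa2\|y\|^2\Big\},\qquad P(\zeta):={\rm Prox}_{g/\kappa}(\zeta/\kappa).
\]
The function $h$ is finite, convex and definable. The set $P(\zeta)$ of maximizers is nonempty and lies in $\partial h(\zeta)$. Hence there is an open set $\Omega$ with null complement on which $P=\nabla h$ is a $C^2$ map of locally constant rank. For $\zeta\in\Omega$ let
\[
S:=\nabla^2h(\zeta),\qquad T:=\operatorname{range}S,\qquad G:=(S|_T)^{-1}-\kappa I,
\]
and let $\Pi$ be the orthogonal projection onto $T$. The operator $G$ on $T$ plays the role of the Hessian of $g$.

Let $\Sigma:=\{\kappa x+w:(x,w)\text{ is an }\tilde\eta\text{-pair}\}$. For an $\eta$-pair $(x,w)$ with $\eta\leq\tilde\eta$ and $\zeta=\kappa x+w$, inequality \eqref{eq:pair} reads
\begin{equation}\label{eq:growth}
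g(y)+\frac\kappa2\|y\|^2-\ip\zeta y\geq g(x)+\frac\kappa2\|x\|^2-\ip\zeta x+\frac{\kappa-\eta}2\|y-x\|^2 .
\end{equation}
Thus $P(\zeta)=\{x\}$. Adding two such inequalities shows that $P$ is $(\kappa-\tilde\eta)^{-1}$-Lipschitz on $\Sigma$. By Lemma \ref{lem:basic}(c),
\begin{equation}\label{eq:implicit}
x_{t+1}=P\big(\kappa x_t-\nabla f(x_t)+(\kappa-\eta_t)(x_{t+1}-x_t)\big).
\end{equation}
Likewise, a fixed point satisfies $x^*=P(\zeta^*)$, where $\zeta^*:=\kappa x^*-\nabla f(x^*)\in\Sigma$.

\begin{definition}
A fixed point $x^*$ is \emph{nondegenerate} if $\zeta^*\in\Omega$ and the symmetric operator $K:=G+\Pi\nabla^2f(x^*)|_T$ on $T$ is invertible. Here $T$ and $G$ are taken at $\zeta^*$. A nondegenerate fixed point is a \emph{saddle} if $K$ has a negative eigenvalue.
\end{definition}

Let $x^*$ be nondegenerate. By the constant rank theorem, $P$ maps a neighborhood of $\zeta^*$ into a manifold $\{\chi(z):z\in T\text{ small}\}$, where $\chi$ is $C^2$, $\Pi(\chi(z)-x^*)=z$ and $\chi(z)=x^*+z+O(\|z\|^2)$. This corresponds to the active manifold of \cite{DD,DIL}. Put $z_t:=\Pi(x_t-x^*)$. If $x_t\to x^*$, then \eqref{eq:implicit} gives $x_t=\chi(z_t)$ for all large $t$.

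\begin{lemma}\label{lem:local}
Let Assumption \ref{as:prob} hold, and let $x^*$ be a nondegenerate fixed point.
\begin{enumerate}
\item[(a)] $x^*$ is isolated among the fixed points. It is either a saddle or a strong local minimizer.
\end{enumerate}
If $x^*$ is an accumulation point of a run of Algorithm \ref{alg}, then the following also hold.
\begin{enumerate}
\item[(b)] $x_t\to x^*$ R-linearly, and $\sup_{k\geq t}\|x_k-x^*\|\leq C\max_{t\leq s\leq t+r}\|x_s-x^*\|$ for all large $t$.
\item[(c)] $G+\eta^*I\succeq0$ for every accumulation point $\eta^*$ of $\{\eta_t\}$.
\item[(d)] Suppose that $G=\gamma I$ and $Ke=-\mu e$, where $e\in T$ and $\mu>0$. Then $|\ip e{z_t}|\leq C\sup_{k\geq t}\|z_k\|^2$ for all large $t$. If $f$ is quadratic and $P$ is affine near $\zeta^*$, then $\ip e{z_t}=0$ for all large $t$.
\end{enumerate}
\end{lemma}
The proof is in Section \ref{pf:local}. Parts (b) and (d) constrain the whole future of a convergent run, whatever the rule does. We will show that the random steps violate one of these constraints.

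\subsection{Escape from saddles}
Let $x^*$ be a saddle with $G+\omega_0I\succeq0$, and let $\eta$ be close to $\omega_1$ or $\omega_2$. The operator $I-(\kappa-\eta)S$ equals $S(G+\eta I)$ on $T$ and $I$ on $T^\perp$, so it is invertible. By the implicit function theorem, \eqref{eq:implicit} with $\eta_t=\eta$ determines $x_{t+1}$ near $x^*$ as a $C^2$ function of $(\eta,x_t)$. In the coordinate $z$ this gives, locally uniformly in $\eta$,
\begin{equation}\label{eq:taylor}
z_{t+1}=M_\eta z_t+Q_\eta(z_t)+o(\|z_t\|^2),\qquad M_\eta:=I-(\eta I+G)^{-1}K.
\end{equation}
The quadratic map $Q_\eta:T\to T$ is continuous in $\eta$. It depends on $f$ only through $\zeta^*$, $\nabla^2f(x^*)$ and $\nabla^3f(x^*)$.

The case $G=\gamma I$, which includes $g=0$, needs the quadratic term because the matrices $M_\eta$ then commute. In this case put $\alpha_\eta:=1/(\eta+\gamma)>0$. The matrix $M_\eta=I-\alpha_\eta K=\alpha_\eta(\eta I-\Pi\nabla^2f(x^*)|_T)$ is positive definite, since $\eta>L$. Let $T_+$ be the span of the eigenvectors of $K$ with positive eigenvalues. The eigenvalues of $M_\eta$ lie in $(0,1)$ on $T_+$ and exceed $1$ on its orthogonal complement. Given a unit vector $e$ with $Ke=-\mu e$ and $\mu>0$, define a quadratic form on $T_+$ by
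\begin{equation}\label{eq:beta}
\beta_\eta(z):=-\sum_{k\geq0}\frac{\ip e{Q_\eta(M_\eta^kz)}}{(1+\alpha_\eta\mu)^{k+1}},
\quad\text{so that}\quad
\beta_\eta(M_\eta z)=(1+\alpha_\eta\mu)\beta_\eta(z)+\ip e{Q_\eta(z)}.
\end{equation}
It describes how the stable manifold for the constant value $\eta$ bends toward $e$.

\begin{definition}
A saddle is \emph{coupled} if one of the following conditions holds.
\begin{enumerate}
\item[(C0)] $G+\omega_0I\not\succeq0$.
\item[(C1)] Only $\{0\}$ and $T$ are invariant under both $G$ and $K$.
\item[(C2)] $G=\gamma I$ with $\gamma+\omega_0\geq0$, the eigenvalues of $K$ are simple, and for some $e$ as above, $\beta_{\omega_1}(v)\neq\beta_{\omega_2}(v)$ for every eigenvector $v\in T_+$ of $K$.
\end{enumerate}
\end{definition}

The next lemma is the core of the argument.
\begin{lemma}\label{lem:escape}
Suppose that Assumptions \ref{as:prob} and \ref{as:step} and condition \eqref{eq:E} hold. Then, with probability one, if $\{x_t\}$ converges to a coupled saddle $x^*$, then $x_t=x^*$ for some $t$.
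\end{lemma}
The proof is in Section \ref{pf:escape}.

\subsection{Main theorem}
Two more lemmas show that saddles are typically coupled and are typically not hit exactly. For fixed $g$, the properties of $x^*$ defined above depend only on the triple $(\zeta,H,\Theta)=(\zeta^*,\nabla^2f(x^*),\nabla^3f(x^*))$.

\begin{lemma}\label{lem:jet}
Fix $\zeta\in\Omega$.
\begin{enumerate}
\item[(a)] For almost every symmetric operator $H_T$ on $T$, the operator $K=G+H_T$ is invertible, has simple eigenvalues, and satisfies (C1) unless $G$ is a multiple of $I$.
\item[(b)] For almost every symmetric $(H,\Theta)$ with $\|H\|\leq L$, the triple $(\zeta,H,\Theta)$ is nondegenerate, and it is coupled if it is a saddle.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:hit}
Let $f=f_\xi$ as in \eqref{eq:pert}, and let Assumptions \ref{as:prob} and \ref{as:step} hold. For almost every $\xi$, with probability one, no iterate is a saddle.
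\end{lemma}
The proofs are in Sections \ref{pf:jet} and \ref{pf:hit}.

\begin{theorem}\label{thm:main}
Let $(f_0,g)$ satisfy Assumption \ref{as:prob} with constant $L-\varepsilon$, and let $f=f_\xi$ be given by \eqref{eq:pert}. Fix any $x_0\in\operatorname{dom}g$, and let $\{x_t\}$ be generated by Algorithm \ref{alg} under Assumption \ref{as:step} and condition \eqref{eq:E}. Then for almost every $\xi$, with probability one, either $\|x_t\|\to\infty$, or $\{x_t\}$ converges R-linearly to a strong local minimizer of \eqref{eq:prob}.
\end{theorem}

\begin{proof}
We first claim that for almost every $\xi$, all fixed points are nondegenerate and all saddles are coupled. Fix the $\xi_{\bf k}$ with $|{\bf k}|\geq4$, and write $f=f_1+q$ with $q=\sum_{|{\bf k}|\leq3}\xi_{\bf k}\psi_{\bf k}$. The derivatives of $q$ of orders $0,\dots,3$ at a point $x$ can be prescribed arbitrarily. They determine the coefficients of $q$ through a map that is smooth in these derivatives and in $x$.

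For $\zeta\in\Sigma$, $c\in\R$ and symmetric $H',\Theta'$, let $\Xi(\zeta,c,H',\Theta')$ be the coefficient vector for which, at $x=P(\zeta)$,
\[
q(x)=c,\qquad\nabla q(x)=\kappa x-\zeta-\nabla f_1(x),\qquad\nabla^2q(x)=H',\qquad\nabla^3q(x)=\Theta'.
\]
The map $\Xi$ is locally Lipschitz, because $P$ is Lipschitz on $\Sigma$. Its domain and its range lie in spaces of the same dimension, so it maps null sets to null sets.

Suppose that $f$ has a fixed point violating the claim. Then the coefficient vector of $q$ equals $\Xi(\zeta,c,H',\Theta')$, where either $\zeta\notin\Omega$, or $(\nabla^2f_1(x)+H',\nabla^3f_1(x)+\Theta')$ lies in the exceptional set of Lemma \ref{lem:jet}(b). Such quadruples form a null set by Fubini's theorem. This proves the claim.

Now fix $\xi$ for which the claim and Lemma \ref{lem:hit} hold. If $\|x_t\|\not\to\infty$, there is an accumulation point $x^*$. It is a fixed point by Lemma \ref{lem:basic}, hence nondegenerate, and $x_t\to x^*$ R-linearly by Lemma \ref{lem:local}(b). If $x^*$ is a saddle, it is coupled, and by Lemmas \ref{lem:escape} and \ref{lem:hit} this event has probability zero. Otherwise $x^*$ is a strong local minimizer by Lemma \ref{lem:local}(a).
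\end{proof}

\begin{remark}
The first alternative cannot occur if the iterates are bounded, as assumed in \cite{NG}, or if $F$ is coercive. The theorem applies in particular to the unperturbed BB rule, overruled with probability $1/\ln(t+3)$.
\end{remark}

\section{Necessity of the frequency condition}\label{sec:sharp}
One might expect infinitely many random steps, that is, $\sum_t\pi_t=\infty$, to be enough. In fact \eqref{eq:E} cannot be weakened at all.

\begin{theorem}\label{thm:sharp}
Fix $\sigma,\rho,r,\etal,\etau,\nu$ and a nonincreasing sequence $\{\pi_t\}$ that violates \eqref{eq:E}. For every $\epsilon>0$ there are a least squares loss $f_0$ on $\R^2$, an MCP penalty $g$, an initial point, a deterministic rule as in Assumption \ref{as:step}(i), and a number $\varepsilon>0$ with the following property. For every $C^3$ loss $f$ with $\|f-f_0\|_{C^2}\leq\varepsilon$, with probability at least $1-\epsilon$, the iterates converge to a point that is not a local minimizer of $f+g$.
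\end{theorem}
For this $f_0$ and $\varepsilon$, the conclusion of Theorem \ref{thm:main} therefore fails for every $\xi$.

\begin{proof}
\emph{The problem.} Fix $0<\lambda<(1-\sigma)\etal/2$. Let $g(u,v)=\varphi(u)+\varphi(v)$, where $\varphi(u)=\lambda(2|u|-u^2/2)$ for $|u|\leq2$ and $\varphi(u)=2\lambda$ otherwise. On the open unit disc $U$ centered at $\bar x=(1,3)$, the function $g$ is quadratic with Hessian $G_0=\operatorname{diag}(-\lambda,0)$. Let
\[
K_0=\begin{pmatrix}0&1\\1&1\end{pmatrix}.
\]
For $0<\delta<\lambda$ the matrix $\delta K_0-G_0$ is positive definite. So there is a loss $f_0(x)=\frac12\|Ax-b\|^2$ with this Hessian and with $\nabla f_0(\bar x)=-\nabla g(\bar x)$. Take $\varepsilon=\delta^3$. Below, $\delta$ is small, and all constants are independent of $\delta$ and $f$.

The loss $f$ is $2\lambda$-smooth, so every trial is accepted. The subproblems are strongly convex, because $g+\frac\lambda2\|\cdot\|^2$ is convex. With $y_t:=\nabla F(x_t)$ we therefore have
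\[
d_t=-(\eta_tI+G_0)^{-1}y_t,\qquad y_{t+1}=y_t+\big(\delta K_0+O(\delta^3)\big)d_t,
\]
provided that $x_t$ and $x_t-(\eta_tI+G_0)^{-1}y_t$ lie in $U$. Write $y_t=s_t(\theta_t,1)$ and $k_\eta:=\eta/(\eta-\lambda)\in(1,2)$. For $\theta_t\in[\frac12,1]$ we obtain
\begin{equation}\label{eq:drift}
\frac{s_{t+1}}{s_t}=1-\frac\delta{\eta_t}(1+k_{\eta_t}\theta_t)+O(\delta^2),\qquad
\theta_{t+1}=\theta_t+\frac\delta{\eta_t}(k_{\eta_t}\theta_t^2+\theta_t-1)+O(\delta^2).
\end{equation}

\emph{The rule.} Since $k_{\etal}>k_{\etau}$, there is an interval $J=[\bar\theta-\Delta,\bar\theta+\Delta]\subset(\frac12,1)$, with $\Delta>0$, on which
\[
k_{\etal}\theta^2+\theta-1>0>k_{\etau}\theta^2+\theta-1 .
\]
The rule proposes $\tau_t=\etal$ if $\theta_t$ is defined and $\theta_t\leq\bar\theta$, and $\tau_t=\etau$ otherwise. By \eqref{eq:drift} there are $c_1,c_2>0$ such that, for $\theta_t\in J$, every step changes $\theta_t$ by at most $c_2\delta$, and a step of the rule moves it in the direction of $\bar\theta$ by at least $c_1\delta$. Let $X_t=1$ if iteration $t$ is random, and $X_t=0$ otherwise. With $Y_t:=(c_1+c_2)X_t-c_1$ we get
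\begin{equation}\label{eq:lindley}
|\theta_{t+1}-\bar\theta|\leq\max\{c_2\delta,\ |\theta_t-\bar\theta|+\delta Y_t\}.
\end{equation}

\emph{The random steps.} Take $m$ with $\sum_t\pi_t^m<\infty$, and an integer $n\geq m(c_1+c_2)/c_1$. The block $\{jn,\dots,jn+n-1\}$ contains at least $m$ random iterations with probability at most $n^m\pi_{jn}^m$. By the Borel--Cantelli lemma, almost surely only finitely many blocks do. The sum of $Y_t$ over any other block is nonpositive. Hence
\[
Z:=\sup_{s\leq t}\sum_{s\leq i<t}Y_i<\infty\quad\text{almost surely}.
\]
The law of $Z$ does not depend on $\delta$. For small $\delta$, the event $\mathcal E=\{\delta(c_2+Z)\leq\Delta\}$ thus has probability at least $1-\epsilon$.

\emph{Conclusion.} Start at $x_0=\bar x+c_0K_0^{-1}(\bar\theta,1)$, with a small constant $c_0>0$. Then $y_0=c_0\delta(\bar\theta,1)+O(\delta^3)$, so $|\theta_0-\bar\theta|\leq c_2\delta$ and $0<s_0\leq2c_0\delta$. On $\mathcal E$, induction with \eqref{eq:drift} and \eqref{eq:lindley} gives
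\[
|\theta_t-\bar\theta|\leq\delta(c_2+Z)\leq\Delta,\qquad 0<s_t\leq2c_0\delta(1-\delta/\etau)^t,\qquad \|x_0-\bar x\|+\sum_{i\leq t}\|d_i\|\leq Cc_0 .
\]
We choose $c_0$ with $Cc_0<\frac12$, so the iterates stay in $U$ and the induction continues for all $t$. They converge to a point of $U$ at which $\nabla^2F=\delta K_0+O(\delta^3)$ is indefinite. Such a point is not a local minimizer.
\end{proof}

\section{Sparse regression}\label{sec:ls}
We now take $f(x)=\frac12\|Ax-b\|^2$ with $A\in\R^{N\times p}$, where $N<p$ is allowed, and we do not perturb $f$. We consider two types of penalties.
\begin{enumerate}
\item[(I)] $\operatorname{dom}g$ is a finite union of relatively open convex polyhedra $D_\ell$, and on each $D_\ell$ the function $g$ equals a polynomial $q_\ell$ of degree at most two. Examples are SCAD, MCP, Capped-$\ell_1$, trimmed $\ell_1$ and $\ell_0$.
\item[(II)] $g(x)=\sum_j\varphi_j(x_j)$, and no $\varphi_j$ equals a polynomial of degree at most two on a nonempty open interval. Examples are Log-Sum and $\ell_q$ with $0<q<1$.
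\end{enumerate}
Lemma \ref{lem:hit} is not available here. In its place we assume that the trial values have no atoms. This holds, for example, if $\nu$ is uniform and the BB proposals carry an arbitrarily small continuous random error.

\begin{theorem}\label{thm:ls}
Let $g$ be proper, lsc, definable, bounded below, and of type (I) or (II). Fix $x_0\in\operatorname{dom}g$. For almost every $(A,b)$ with $\|A\|^2\leq L$ the following holds. Suppose that Assumption \ref{as:step} and \eqref{eq:E} are satisfied, and that the law of each $\hat\eta_t$ given $\mathcal F_t$ has no atoms. Then, with probability one, any accumulation point $x^*$ with fewer than $N$ nonzero entries is a strong local minimizer, and $x_t\to x^*$ R-linearly.
\end{theorem}

\begin{proof}
\emph{Generic data.} Let $\|x\|_0$ be the number of nonzero entries of $x$. The set $\{\zeta\in\Omega:P_j(\zeta)=0,\ \nabla P_j(\zeta)\neq0\}$ is null for each $j$. So $\dim T\leq\|P(\zeta)\|_0$ for almost every $\zeta$. Let $\Omega'\subset\Omega$ be any set with null complement on which this inequality holds. We claim that for almost every $(A,b)$, every fixed point with $\|x^*\|_0<N$ satisfies
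\begin{equation}\label{eq:lsgen}
\zeta^*\in\Omega',\qquad A|_T\text{ is injective},\qquad K\text{ has the properties in Lemma \ref{lem:jet}(a)}.
\end{equation}

For almost every $(A,b)$, the vector $b$ is not in the span of fewer than $N$ columns of $A$. Then the residual $s=Ax^*-b$ has a nonzero entry, say $s_i$. Let $A'$ consist of the rows of $A$ other than the $i$th. The equations
\[
A^\top s=w:=\kappa P(\zeta^*)-\zeta^*,\qquad b=AP(\zeta^*)-s
\]
express $(A,b)$ as a locally Lipschitz function of $(\zeta^*,s,A')\in\Sigma\times\{s_i\neq0\}\times\R^{(N-1)\times p}$. Both ambient spaces have dimension $Np+N$. So it suffices to check \eqref{eq:lsgen} for fixed $\zeta^*\in\Omega'$ and $s$, and almost every $A'$.

After an affine change of the variable $A'$, we have $A=sw^\top/\|s\|^2+VB$. Here the columns of $V$ are an orthonormal basis of $s^\perp$, and $B\in\R^{(N-1)\times p}$ is free. Then $A^\top A=ww^\top/\|s\|^2+B^\top B$. Since $\dim T\leq N-1$, the restriction $B|_T$ is injective for almost every $B$. At such $B$, the map $B\mapsto\Pi B^\top B|_T$ is a submersion into the symmetric operators on $T$. Preimages of null sets are therefore null, and Lemma \ref{lem:jet}(a) proves the claim.

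By Lemma \ref{lem:local}, it remains to exclude convergence to each of the countably many saddles satisfying \eqref{eq:lsgen}. Fix one, $x^*$. Since $\eta_t\in\{\rho^l\hat\eta_t:l\geq0\}$, the law of $\eta_t$ given $\mathcal F_t$ has no atoms either.

\emph{Type (II).} Here $P$ acts coordinatewise, and $T$ is spanned by the coordinates $j$ with $P_j'(\zeta_j)\neq0$. For these $j$, the map $P_j$ is a local diffeomorphism. By definability, $\varphi_j$ is $C^2$ near all but finitely many points of its domain, and $\varphi_j''$ takes each value finitely often. We may thus choose $\Omega'$ so that, for these $j$, the function $\varphi_j$ is $C^2$ near $x_j^*$, we have $x_j^*\neq x_{0,j}$, and the numbers $\varphi_j''(x_j^*)$ are distinct. Differentiating $\varphi_j'(P_j)+\kappa P_j=\zeta_j$ gives $G=\operatorname{diag}(\varphi_j''(x^*_j))$. So either $\dim T=1$ or $G$ is not a multiple of $I$, and (C1) holds in both cases.

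Pick one such $j$. If $x_{t,j}\neq x_j^*$ and $x_{t+1,j}=x_j^*$, then
\[
\varphi_j'(x_j^*)+\partial_jf(x_t)+\eta_t(x_j^*-x_{t,j})=0.
\]
This prescribes an $\mathcal F_t$-measurable value for $\eta_t$, so it has probability zero. Hence almost surely $x_t\neq x^*$ for all $t$, and Lemma \ref{lem:escape} excludes $x_t\to x^*$.

\emph{Type (I).} Let $a_\ell+T_\ell$ be the affine hull of $D_\ell$, let $\Pi_\ell$ be the orthogonal projection onto $T_\ell$, and let $G_\ell=\Pi_\ell\nabla^2q_\ell|_{T_\ell}$. Except for finitely many $\eta$, a point $y\in D_\ell$ that minimizes $g+\frac\eta2\|\cdot\|^2-\ip\zeta\cdot$ must equal
\[
\mathcal Y_\ell(\eta,\zeta):=a_\ell+(\eta I+G_\ell)^{-1}\Pi_\ell\big(\zeta-\eta a_\ell-\nabla q_\ell(a_\ell)\big).
\]
Take $\kappa$ outside this finite set. Remove from $\Omega'$ the proper affine subspaces on which two different maps $\mathcal Y_\ell(\kappa,\cdot)$ agree. If $x^*\in D_\ell$, then by continuity $P=\mathcal Y_\ell(\kappa,\cdot)$ near $\zeta^*$. Thus $P$ is affine there, $T=T_\ell$ and $G=G_\ell$.

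Let $e$ be a unit vector with $Ke=-\mu e$ and $\mu>0$. Stationarity on $D_\ell$ gives
\[
-\mu\ip e{x^*-a_\ell}=\ip{Ae}{b-Aa_\ell}-\ip e{\nabla q_\ell(a_\ell)} .
\]
By \eqref{eq:lsgen}, $Ae\neq0$, and for given $A$ there are finitely many possible $(\ell,e,\mu)$, none depending on $b$. So $\ip e{x^*}$ is one of finitely many nonconstant affine functions of $b$. Let $\Lambda$ be the countable set consisting of $x_0$ and its images under finite compositions of the orthogonal projections onto the affine hulls of the polyhedra. After discarding another null set of data, we have $\ip e{x-x^*}\neq0$ for all $x\in\Lambda$.

Given the polyhedra that contain $x_1,\dots,x_t$, the formulas $x_{k+1}=\mathcal Y_{\ell_k}(\eta_k,\eta_kx_k-\nabla f(x_k))$ express $x_t$ as a rational function of $(\eta_0,\dots,\eta_{t-1})$. As all these variables tend to infinity, this function tends to a point of $\Lambda$. So $\ip e{x_t-x^*}$ is a nonzero rational function. A nonzero polynomial in $\eta_0,\dots,\eta_{t-1}$ is almost surely nonzero, by induction on $t$ and the absence of atoms. Hence almost surely $\ip e{x_t-x^*}\neq0$ for all $t$. If $G$ is a multiple of $I$, then Lemma \ref{lem:local}(d) excludes $x_t\to x^*$. Otherwise (C1) holds, and Lemma \ref{lem:escape} excludes it.
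\end{proof}

\section{Concluding remarks}\label{sec:concl}
For almost every problem, occasional random step sizes upgrade the d-stationarity of the limit of GIST to strong local optimality. This holds for all step size rules if and only if the probability of a random step is not $O(t^{-c})$ for any $c>0$. No damping, gradient noise or random start is needed.

The results are asymptotic, and we give no bound on the time spent near a saddle. Theorem \ref{thm:sharp} uses a rule designed for the purpose, so a particular rule may need less randomness than \eqref{eq:E}. We have not treated the alternating method GPALM of \cite{NG}.

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:basic}}\label{pf:basic}
A trial point $y$ with parameter $\eta$ satisfies, for all $x$,
\begin{equation}\label{eq:prox}
g(y)+\ip{\nabla f(x_t)}{y-x_t}+\frac\eta2\|y-x_t\|^2\leq g(x)+\ip{\nabla f(x_t)}{x-x_t}+\frac\eta2\|x-x_t\|^2 .
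\end{equation}
By $L$-smoothness,
\begin{equation}\label{eq:desc}
F(y)+\frac{\eta-L}2\|y-x_t\|^2\leq F(x)+\frac{\eta+L}2\|x-x_t\|^2 .
\end{equation}
Taking $x=x_t$ proves (a).

Since $F(x_{t+1})\leq R_t$, the sequence $R_t$ is nonincreasing. Fix $t$ and put $\delta_s:=R_t-F(x_s)$. For $s\geq t$ the line search gives $\delta_{s+1}\geq\frac{\sigma\etal}2\|d_s\|^2$. Hence, by \eqref{eq:desc},
\[
\delta_s\leq\delta_{s+1}+\frac L2\|d_s\|^2\leq\Big(1+\frac L{\sigma\etal}\Big)\delta_{s+1}.
\]
Some $j\in\{t+1,\dots,t+r\}$ has $\delta_j=R_t-R_{t+r}$. Thus $\frac{\sigma\etal}2\|d_t\|^2\leq\delta_{t+1}\leq(1+\frac L{\sigma\etal})^{r-1}(R_t-R_{t+r})$. As $R_t$ is bounded below, (b) follows.

The first assertion of (c) is a rearrangement of \eqref{eq:prox}. The second follows by passing to the limit, since $d_t\to0$ and $g$ is lsc. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:local}}\label{pf:local}
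(a) Let $\Psi(x):=x-P(\kappa x-\nabla f(x))$ and $B:=\kappa I-\nabla^2f(x^*)\succ0$. The derivative of $\Psi$ at $x^*$ is $I-SB$. If $SBz=\lambda z$ with $\lambda\neq0$, then $z\in T$ and $\Pi Bz=\lambda(G+\kappa I)z$, that is,
\begin{equation}\label{eq:eig}
Kz=(1-\lambda)(G+\kappa I)z .
\end{equation}
As $K$ is invertible, $1$ is not an eigenvalue of $SB$. Hence $\|x-x^*\|\leq C\|\Psi(x)\|$ near $x^*$. Fixed points are zeros of $\Psi$, so $x^*$ is isolated.

Suppose that $x^*$ is not a saddle. Since $G+\kappa I\succ0$, \eqref{eq:eig} shows that all eigenvalues of $SB$, which are those of $B^{1/2}SB^{1/2}$, are less than $1$. So $B-BSB\succ0$. Following \cite{TSP}, consider the forward--backward envelope
\[
E(x):=f(x)-\ip{\nabla f(x)}x+\frac\kappa2\|x\|^2-h(\kappa x-\nabla f(x)).
\]
By the definition of $h$, we have $E\leq F$ and $E(x^*)=F(x^*)$. Near $x^*$ we have $\nabla E=(\kappa I-\nabla^2f)\Psi$. Hence $\nabla E(x^*)=0$ and $\nabla^2E(x^*)=B-BSB\succ0$, so $x^*$ is a strong local minimizer of $F$.

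(b) By \eqref{eq:implicit}, $\|\Psi(x_t)\|\leq C\|d_t\|$ when $x_t$ is near $x^*$ and $d_t$ is small. So there is $\delta>0$ such that, for large $t$, the inequality $\|x_t-x^*\|\leq\delta$ implies $\|x_t-x^*\|\leq C\|d_t\|$, and hence $\|x_{t+1}-x^*\|\leq(C+1)\|d_t\|\leq\delta$. Therefore $x_t\to x^*$.

Put $\Delta_t:=R_t-F(x^*)$, which is nonnegative because $F$ is lsc. Lemma \ref{lem:basic}(b), and \eqref{eq:desc} with $x=x^*$, give for large $t$
\[
\|x_t-x^*\|^2\leq C(\Delta_t-\Delta_{t+r}),\qquad \Delta_{t+r}\leq C\max_{t\leq s\leq t+r}\|x_s-x^*\|^2 .
\]
For $k\geq t+r$ we get $\|x_k-x^*\|^2\leq C\Delta_{t+r}$, which yields the stated bound. We also get $\Delta_{t+2r}\leq\Delta_{t+r}\leq C(\Delta_t-\Delta_{t+2r})$. So $\Delta_t$, and with it $\|x_t-x^*\|$, decays R-linearly.

(c) By Lemma \ref{lem:basic}(c), \eqref{eq:growth} holds at $(x^*,\zeta^*)$ with $\eta=\eta^*$. Hence, for all $u$,
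\[
h(\zeta^*+u)\leq h(\zeta^*)+\ip u{x^*}+\frac{\|u\|^2}{2(\kappa-\eta^*)} .
\]
Thus $S\preceq(\kappa-\eta^*)^{-1}I$, which means $G+\eta^*I\succeq0$.

(d) Here $S=\Pi/(\gamma+\kappa)$. Expand \eqref{eq:implicit} to first order, using $x_k=\chi(z_k)$. With $u_k:=\ip e{z_k}$ and $a_k:=\eta_k+\gamma$ we obtain
\[
a_ku_{k+1}=(a_k+\mu)u_k+O(\|z_k\|^2+\|z_{k+1}\|^2).
\]
By (c), $a_k\geq-\mu/4$ for large $k$, so $a_k+\mu\geq|a_k|+\mu/2$. Since $u_k\to0$, we can choose $k\geq t$ with $|u_k|$ maximal. Then $|u_{k+1}|\leq|u_k|$, and so $\frac\mu2|u_t|\leq\frac\mu2|u_k|\leq C\sup_{j\geq t}\|z_j\|^2$. If $f$ is quadratic and $P$ is affine near $\zeta^*$, then $\chi(z)=x^*+z$ and the remainder vanishes, so $u_t=0$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:escape}}\label{pf:escape}
\emph{Step 1: every finite word follows one common limiting state.} Let $y_t$ be $\mathcal F_t$-measurable with values in a compact metric space. We claim that almost surely there is a point $y$ with the following property. For every finite word $(w_0,\dots,w_{m-1})$ over $\{\omega_0,\omega_1,\omega_2\}$ there are times $t_i\to\infty$ with
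\begin{equation}\label{eq:word}
y_{t_i}\to y,\qquad\eta_{t_i+k}\to w_k\quad(0\leq k<m).
\end{equation}

Let $O$ belong to a countable base of the topology, and let $I_0,\dots,I_{m-1}$ be open intervals with rational endpoints and $\nu(I_k)>0$. The event $E_t=\{y_t\in O,\ \hat\eta_{t+k}\in I_k\text{ for }k<m\}$ belongs to $\mathcal F_{t+m}$, and
\[
\mathbb P(E_t\mid\mathcal F_t)\geq{\bf 1}_{\{y_t\in O\}}\,\pi_{t+m}^m\prod_k\nu(I_k).
\]
L\'evy's extension of the Borel--Cantelli lemma \cite[Theorem 12.15]{Williams} states that adapted events occur infinitely often, almost surely, on the set where the sum of their one-step conditional probabilities diverges. Apply it along each residue class modulo $m$. Almost surely, for all of the countably many choices above, $E_t$ occurs infinitely often whenever
\[
\Gamma(O,m):=\sum_t{\bf 1}_{\{y_t\in O\}}\pi_{t+m}^m=\infty .
\]

On every sample path there is a point $y$ such that $\Gamma(O,m)=\infty$ for all basic $O\ni y$ and all $m$. Otherwise, finitely many sets $O_j$ with $\Gamma(O_j,m_j)<\infty$ would cover the space. As $\pi_{t+m}^m$ is nonincreasing in $m$, this would give $\sum_t\pi_{t+m}^m<\infty$ for $m=\max_jm_j$, contrary to \eqref{eq:E}. Now shrink $O$ to $y$ and $I_k$ to $w_k$. Trial values near $w_k$ are accepted by Lemma \ref{lem:basic}(a), so \eqref{eq:word} follows.

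\emph{Step 2: rescaling.} By Lemma \ref{lem:local}(a) there are at most countably many saddles, so it suffices to treat one coupled saddle $x^*$. Apply Step 1 to
\[
y_t=\Big(\frac{z_t}{\|z_t\|},\frac{\ip e{z_t}}{\|z_t\|^2}\Big)\in\{z\in T:\|z\|=1\}\times[-\infty,\infty].
\]
Here $e$ is the vector in (C2) if that condition holds, and $e=0$ otherwise. When $z_t=0$, let $y_t$ take some fixed value. Consider a sample path on which Step 1 holds with $y=(z^0,u^0)$, and on which $x_t\to x^*$ and $x_t\neq x^*$ for all $t$. We derive a contradiction.

For large $t$ we have $x_t=\chi(z_t)$, so $0<\|z_t\|\leq\|x_t-x^*\|\leq2\|z_t\|$. By \eqref{eq:word}, $\omega_0$ is an accumulation point of $\{\eta_t\}$. Lemma \ref{lem:local}(c) gives $G+\omega_0I\succeq0$. Thus (C0) fails, and \eqref{eq:taylor} is available.

For an infinite word $w_0,w_1,\dots$ over $\{\omega_1,\omega_2\}$, define $z^{k+1}:=M_{w_k}z^k$. Take $m\geq r$, and the times $t_i$ that belong to the first $m$ letters. By \eqref{eq:taylor}, $z_{t_i+k}/\|z_{t_i}\|\to z^k$ for $k\leq m$. Lemma \ref{lem:local}(b) then gives
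\begin{equation}\label{eq:bounded}
\limsup_{i\to\infty}\ \sup_{k\geq0}\frac{\|z_{t_i+k}\|}{\|z_{t_i}\|}\leq C\max_{k\leq r}\|z^k\|\leq C_1,
\end{equation}
where $C_1$ depends neither on the word nor on $m$. In particular $\|z^k\|\leq C_1$ for all words and all $k$.

\emph{Step 3: the case (C1).} Let $W$ be the set of $z\in T$ whose images under all finite products of $M_{\omega_1}$ and $M_{\omega_2}$ form a bounded set. This is a subspace, it is invariant under both matrices, and it contains $z^0\neq0$. It is then also invariant under
\[
(I-M_{\omega_j})^{-1}=\omega_jK^{-1}+K^{-1}G\qquad(j=1,2).
\]
Hence it is invariant under $K^{-1}$ and $K^{-1}G$, and so under $K$ and $G$. By (C1), $W=T$. However, $\omega_1I+G\succ0$ and $K$ has a negative eigenvalue. By Sylvester's law of inertia, $M_{\omega_1}$ has an eigenvalue greater than $1$, so $W\neq T$. This is a contradiction.

\emph{Step 4: the case (C2).} Since $M_{\omega_1}^kz^0$ is bounded, we have $z^0\in T_+$. By Lemma \ref{lem:local}(d) and \eqref{eq:bounded},
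\[
\limsup_{i\to\infty}\ \sup_{k\geq0}\frac{|\ip e{z_{t_i+k}}|}{\|z_{t_i}\|^2}\leq CC_1^2 .
\]
Thus $u^0$ is finite. By \eqref{eq:taylor}, for $k\leq m$ the ratios $\ip e{z_{t_i+k}}/\|z_{t_i}\|^2$ converge to the numbers $u^k$ defined by
\[
u^{k+1}=(1+\alpha_{w_k}\mu)u^k+\ip e{Q_{w_k}(z^k)} .
\]
As $m$ is arbitrary, $\{u^k\}$ is bounded for every infinite word.

Take the word that consists of $n$ letters $\omega_1$ followed by the constant letter $\eta\in\{\omega_1,\omega_2\}$. By \eqref{eq:beta}, the bounded sequence $u^k-\beta_\eta(z^k)$ is multiplied by $1+\alpha_\eta\mu>1$ at each step $k\geq n$. It must therefore vanish at $k=n$. The pair $(z^n,u^n)$ does not depend on $\eta$, so
\[
\beta_{\omega_1}(M_{\omega_1}^nz^0)=\beta_{\omega_2}(M_{\omega_1}^nz^0)\qquad\text{for all }n.
\]
The eigenvalues of $M_{\omega_1}$ are positive and simple. Hence $M_{\omega_1}^nz^0/\|M_{\omega_1}^nz^0\|$ converges to an eigenvector $v\in T_+$ of $K$. By homogeneity, $\beta_{\omega_1}(v)=\beta_{\omega_2}(v)$, which contradicts (C2). \hfill$\Box$

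\subsection{Proof of Lemma \ref{lem:jet}}\label{pf:jet}
(a) Almost every symmetric $K$ is invertible and has simple eigenvalues. Suppose that $G$ is not a multiple of $I$, and fix such a $K$ with orthonormal eigenvectors $v_i$. For $i\neq j$, the function $O\mapsto\ip{Ov_i}{GOv_j}$ is analytic on the connected group $SO(T)$. It is not identically zero, because some orthonormal vectors $u,u'$ have $\ip u{Gu'}\neq0$. So it is nonzero for almost every $O$.

Lebesgue measure is invariant under $K\mapsto OKO^\top$. By Fubini's theorem, almost every $K$ therefore has $\ip{v_i}{Gv_j}\neq0$ for all $i\neq j$. A $K$-invariant subspace is spanned by some of the $v_i$, so it is $G$-invariant only if it is $\{0\}$ or $T$.

(b) The map $H\mapsto\Pi H|_T$ is linear and surjective. By (a) and (C0), it remains to treat the case where $G=\gamma I$ with $\gamma+\omega_0\geq0$, and $K$ is invertible with simple eigenvalues, one of them $-\mu<0$ with unit eigenvector $e$.

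Adding $\Theta'$ to $\Theta$ adds $\frac12\Theta'[z,z,\cdot]$ to the second-order expansion of $\nabla f(\chi(z))$. By \eqref{eq:implicit}, it thus adds $-\frac{\alpha_\eta}2\Pi\Theta'[z,z,\cdot]$ to $Q_\eta(z)$. If $v$ is a unit vector with $Kv=\lambda v$ and $\lambda>0$, then \eqref{eq:beta} gives
\[
\beta_\eta(v)=-\frac{\ip e{Q_\eta(v)}}{\alpha_\eta(\mu+2\lambda-\alpha_\eta\lambda^2)} ,
\]
where the denominator is positive because $\alpha_\eta\lambda<1$. So $\beta_{\omega_1}(v)-\beta_{\omega_2}(v)$ changes by
\[
\frac{\Theta'[v,v,e]}2\Big(\frac1{\mu+2\lambda-\alpha_{\omega_1}\lambda^2}-\frac1{\mu+2\lambda-\alpha_{\omega_2}\lambda^2}\Big).
\]
The bracket is nonzero. Hence (C2) fails only for $\Theta$ in finitely many affine hyperplanes. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:hit}}\label{pf:hit}
For $x\in\R^p$ let
\[
\mathcal N(x):=\{\kappa x-\zeta:\ \zeta\in\Omega,\ P(\zeta)=x,\ \nabla^2h(\zeta)\neq0\}.
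\]
This set is null, since it is locally contained in a hypersurface. A saddle $x^*$ has $T\neq\{0\}$, so $\nabla f(x^*)\in\mathcal N(x^*)$. Let $y_0=x_0,y_1,\dots$ list all points at which the algorithm evaluates $f$, including the rejected trial points. By Fubini's theorem, it suffices to show that for each $n$ the event
\[
y_n\notin\{y_0,\dots,y_{n-1}\},\qquad\nabla f(y_n)\in\mathcal N(y_n)
\]
is null for the joint law of $\xi$ and the random variables of the algorithm.

Fix these random variables and all $\xi_{\bf k}$ with $|{\bf k}|>2n+1$. Let $\xi'$ be the vector of the remaining coefficients. Its law is absolutely continuous with respect to the standard Gaussian law, so we may take $\xi'$ to be standard Gaussian. By Assumption \ref{as:step}(i), $y_j$ is a Borel function of the observations $(f(y_i),\nabla f(y_i))$ with $i<j$. Given these observations, the next one is a fixed affine function of $\xi'$. By induction on $j$, the law of $\xi'$ given the first $n$ observations is the standard Gaussian law on the affine subspace $\mathcal V$ of coefficient vectors that are compatible with them.

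Suppose that $y_n$ is a new point. For $a\in\R^p$, the function
\[
x\mapsto\ip a{x-y_n}\,e^{-\|x\|^2}\prod_{i<n}\|x-y_i\|^2
\]
is a combination of the $\psi_{\bf k}$ with $|{\bf k}|\leq2n+1$. It vanishes together with its gradient at $y_0,\dots,y_{n-1}$, and its gradient at $y_n$ is a fixed positive multiple of $a$. Hence $\xi'\mapsto\nabla f(y_n)$ maps $\mathcal V$ affinely onto $\R^p$. The conditional law of $\nabla f(y_n)$ is therefore absolutely continuous, and it gives no mass to $\mathcal N(y_n)$. \hfill$\Box$

\end{document}
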